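\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathtt{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nm}{\mathcal{N}}
\newcommand{\cE}{c_{\mathsf E}}
\newcommand{\cM}{c_{\mathsf M}}
\DeclareMathOperator{\sym}{sym}

\title{An Exact Preview Threshold for Learning-Based and Adaptive Control via Contraction Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based contraction control replaces an intractable design by a neural network that reads the current state and target. This paper determines the best convergence rate that any tractable controller can guarantee. Suppose that the linearization along every trajectory is stabilizable with overshoot $C$ and rate $\alpha$, and that the controller sees the target $T$ time units ahead. We prove that the supremal rate attainable without the curse of dimensionality is $\alpha-T^{-1}\ln((C+1)/2)$. If the system has a control contraction metric with condition number $C^2$, it is $\alpha-T^{-1}\ln((C+C^{-1})/2)$. Every smaller positive rate is attained, under large initial errors and disturbances, by a polynomial-time controller that never computes a metric. Every larger nonnegative rate requires exponentially many model evaluations. If one-way permutations exist, it is also out of reach of every polynomial-size digital controller, however it is trained and even if the model is known. Hence there is an explicit critical preview below which such controllers cannot guarantee stability. The same rates are attained adaptively under unmatched parametric uncertainty, and the same formulas give the critical prediction horizon for online stabilization of linear time-varying systems.
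\end{abstract}

\section{Introduction}
An autonomous system must track the commands of its planner with limited computation. Contraction theory~\cite{contraction} gives a general condition under which tracking is possible: a Control Contraction Metric (CCM) yields a feedback that stabilizes every trajectory~\cite{ccm}. The metric is a function on the whole state space, however, and it is costly to find and evaluate. Tsukamoto, Chung, and Slotine~\cite{ancm} therefore model it by a deep neural network. They prove exponential error bounds for the resulting adaptive controller, provided the learning error is small. This leaves open whether a controller of manageable size can always deliver the performance that the metric certifies.

In this paper, we show that the answer depends on how far ahead the controller sees its target, and we find the dependence exactly. Let $C$ and $\alpha$ be the overshoot and rate available with unlimited resources, and let $T$ be the preview. The supremal rate that a tractable controller can guarantee is
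\begin{align}
\label{law}
\alpha_T=\alpha-\frac{\ln c_*}{T},\qquad
c_*=\begin{cases}
\cE=(C+1)/2&\text{for exponentially stabilizable linearizations,}\\
\cM=(C+C^{-1})/2&\text{for a CCM with condition number }C^2,
\end{cases}
\end{align}
whenever $T$ exceeds the critical preview $T^*=\alpha^{-1}\ln c_*$. For $T<T^*$, no tractable controller guarantees stability.

Theorem~\ref{thm:upper} attains every positive rate below $\alpha_T$, with a number of model evaluations per unit time that is independent of the dimension. Theorem~\ref{thm:query} shows that exceeding $\alpha_T$ takes a number that is exponential in the dimension, even for time-invariant plants and randomized controllers. Theorem~\ref{thm:circuit} shows, under a standard cryptographic assumption, that knowing the model and training offline without limit do not remove the obstruction. In particular, a CCM does not ensure that a polynomial-size network can track without preview, whether the network represents a metric, a Lyapunov function, or a policy. Theorem~\ref{thm:adaptive} attains the same rates for the multiplicatively-separable uncertainty studied in~\cite{ancm}.

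\subsubsection*{Related Work}
Neural contraction metrics were introduced in~\cite{ncm}. They are trained jointly with a controller in~\cite{sun} and certified by interval methods in~\cite{hara}. These guarantees apply once a suitable network has been found.

Predictive control needs no metric. Horizon conditions under exponential controllability are derived in~\cite{grune}, for a particular scheme whose nonconvex programs are solved globally. Guarantees for local solvers are available under a matching condition~\cite{westenbroek} or surjective linearizations~\cite{roulet}. For linear time-varying systems, sufficiently long predictions are known to give stability~\cite{qu,lin}. To our knowledge, neither the optimal rate \eqref{law} over all controllers nor the critical preview has been identified before, even in the linear case. Unmatched parameters are treated in~\cite{lopez,balsi} using a given family of Lyapunov functions or metrics, and in~\cite{kohler} by predictive control, semiglobally for open-loop stable plants and regionally otherwise.

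Several of our tools are borrowed. Deforming a trajectory through successive linearizations is the continuation method of~\cite{sussmann}. Storing a path from the target to the state appears in~\cite{wang}, with a known metric, and superposing responses to past disturbances underlies system level synthesis~\cite{sls}. Hidden bumps are standard in oracle complexity~\cite{ny}, as are cryptographic reductions in learning theory~\cite{kv}. Our parameter update is a finitely convergent algorithm of Yakubovich type~\cite{yakubovich}.

\subsubsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and for induced norms, $\|y\|_M^2=y^\top My$, and $2\sym(A)=A+A^\top$. The cosine of the angle between $a$ and $b$ is $\cos(a,b)$, taken to be zero if either vector vanishes. For a given $\kappa\geq1$, state--input pairs are measured by $|(y,\nu)|=\max\{\|y\|,\|\nu\|/\kappa\}$.

\section{Tracking Control with Finite Preview}
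\label{sec:upper}
We consider a plant and a target trajectory
\begin{align}
\dot x=F(x,u,t)+d(t),\qquad \dot x_d=F(x_d,u_d,t),
\end{align}
where $x\in\R^n$, $u\in\R^m$, $\bar d=\sup_t\|d(t)\|<\infty$, and $F$ is continuous and is $C^1$ in $(x,u)$. A controller has \emph{preview} $T$ if, at time $t$, it knows the state on $[0,t]$ and the target on $[0,t+T]$. With $\ee=x-x_d$, $v=u-u_d$, and $z=(\ee,v)$, we have
\begin{align}
\dot\ee=G(z,t)+d,\qquad G(z,t)=F(x_d+\ee,u_d+v,t)-F(x_d,u_d,t).
\end{align}
Let $A=\partial F/\partial x$, $B=\partial F/\partial u$, and $J=[A~B]=\partial G/\partial z$.

\begin{definition}
\label{def:class}
Fix $C>1$, $\alpha>0$, $\kappa\geq1$, and a region of triples $(x,u,t)$. The plant is of \emph{class $\mathsf E$} if, along every undisturbed trajectory lying in the region on a compact interval $[s,s']$, and for every $y(s)$, the system $\dot y=Ay+B\nu$ has a measurable input with
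\begin{align}
\label{classE}
|(y(t),\nu(t))|\leq Ce^{-\alpha(t-s)}\|y(s)\|,\qquad s\leq t\leq s'.
\end{align}
It is of \emph{class $\mathsf M$} if there are a $C^1$ metric $M(x,t)$ and a Borel gain $K(x,u,t)$ such that, in the region,
\begin{align}
\label{classM}
I\preceq M\preceq C^2I,\qquad\|K\|\leq\kappa,\qquad\dot M+2\sym(M(A+BK))\preceq-2\alpha M,
\end{align}
where $\dot M$ is taken along $F$.
\end{definition}

Condition \eqref{classM} is the CCM condition of~\cite{ccm} with a bounded gain, and $C^2$ corresponds to $\chi$ in~\cite{ancm}. Taking $\nu=Ky$ shows that class $\mathsf M$ is contained in class $\mathsf E$. We treat both together, with $c_*$ and $\alpha_T$ as in \eqref{law}.

\begin{assumption}
\label{asm}
In the tube $|z|\leq\rho$, the plant is of class $\mathsf E$ or $\mathsf M$, and for some $L\geq\max\{1,\alpha\}$,
\begin{align}
\|J(z,t)\|\leq L,\qquad\|J(z,t)-J(z',t')\|\leq L(|z-z'|+|t-t'|).
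\end{align}
\end{assumption}

Since $G(0,t)=0$, this gives $\|G(z,t)\|\leq L|z|$ and $\|G(z,t)-G(z,t')\|\leq L|z||t-t'|$. The controller knows the constants and can evaluate $J$. It does not know $M$, $K$, or the inputs in \eqref{classE}.

\subsection{Control Law}
Fix $T>0$, a rate $0<\beta<\alpha_T$, and a radius $r\geq1$. Define
\begin{align}
\varepsilon=\frac{\alpha_T-\beta}{4},\quad\alpha_1=\alpha-\varepsilon,\quad\gamma=\beta+\varepsilon,\quad C_1=4C^3,\quad\rho=20C_1r,\quad\eta=\frac{\alpha\varepsilon}{36LC^2},\quad\varepsilon_1=\frac{\varepsilon}{4C_1}.
\end{align}
Let $\Lambda=\max\{2,C,\kappa,L,r,T,1/T,1/\varepsilon\}$. The symbol $P$ denotes a quantity bounded by a fixed power of $\Lambda$, and may change from line to line. The sampling times are $t_k=kh$ with $h=T/N$. The proofs impose finitely many conditions $Ph\leq1$ with $P$ independent of $h$, among them $Lh\leq1/3$. They all hold for $N=\lceil\Lambda^{c}\rceil$ with a large absolute constant $c$. The steps between consecutive multiples of $N$ form a \emph{block}.

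The controller stores a list of \emph{corrections}, numbered in order of creation. Correction $j$ is a sequence $\zeta^j_k=(y^j_k,\nu^j_k)$ created at some step $b$ with a \emph{seed} $y^j_b$. It is zero for $k<b$, and is truncated to zero for $k\geq b+\ell$, where $\ell$ is the least integer with $e^{-\varepsilon\ell h}\leq h^2$. The partial sums $z^j=\zeta^1+\dots+\zeta^j$, with $z^0=0$, are called \emph{plans}.

To \emph{extend} correction $j$ from step $i$ to the next multiple $i'>i$ of $N$, we fix $y_i=y^j_i$ and solve the convex program
\begin{align}
\label{program}
\min\|y_{i'}\|^2\quad\text{s.t.}\quad y_{k+1}=y_k+hJ(z^{j-1}_k,t_k)\zeta_k~~(i\leq k<i'),\quad|\zeta_k|\leq2Ce^{-\alpha_1(t_k-t_i)}\|y_i\|~~(i\leq k\leq i'),
\end{align}
in which $\nu_{i'}$ is read as zero. Any feasible point whose terminal state is within $he^{-\alpha T}\|y_i\|$ of the optimal one is accepted. Truncation is applied afterwards. At step $k$, the controller acts as follows.
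\begin{enumerate}
\item If $k$ is a multiple of $N$, it extends every unexpired correction, oldest first.
\item It forms the gap $g_k=\ee(t_k)-\sum_jy^j_k$. It creates $\lceil\|g_k\|/h\rceil$ corrections with equal seeds summing to $g_k$, and extends them one after another.
\item The sum of all corrections at step $k$ now has the form $z_k=(\ee(t_k),v_k)$. It applies $u=u_d+v_k$ on $[t_k,t_{k+1})$.
\end{enumerate}
This law uses the target only up to the end of the current block, so it has preview $T$.

\subsection{Stability and Robustness}
Program \eqref{program} minimizes the Euclidean norm, whereas the norm that can be made to contract is unknown. The constants in \eqref{law} measure the resulting loss.

\begin{lemma}
\label{lem:proj}
Let $\Nm$ be a norm with $\|\cdot\|\leq\Nm\leq C\|\cdot\|$. Let $y^*$ be the point of least Euclidean norm in a closed convex set, and let $y$ be any point of the set. Then $\Nm(y^*)\leq\cE\Nm(y)$. If $\Nm=\|\cdot\|_M$, then $\Nm(y^*)\leq\cM\Nm(y)$.
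\end{lemma}
\begin{proof}
Optimality gives $\|y^*\|^2\leq y^\top y^*$, that is, $\|y^*-y/2\|\leq\|y\|/2$. Hence $\Nm(y^*)\leq\Nm(y)/2+C\|y\|/2\leq\cE\Nm(y)$. In the quadratic case, $M+C^2M^{-1}\preceq(1+C^2)I$ yields the Kantorovich inequality $\|y^*\|_M\|y^*\|_{M^{-1}}\leq\cM\|y^*\|^2$. Combine it with $\|y^*\|^2\leq\|y\|_M\|y^*\|_{M^{-1}}$.
\end{proof}

In the next three lemmas, we fix an arbitrary block end and consider only steps up to it, reading the inputs at that last step as zero. For later use, we require of the target only that
\begin{align}
\label{targetdefect}
\|\dot x_d-F(x_d,u_d,t)\|\leq\eta
\end{align}
up to that time. The \emph{defect} of a sequence $\hat z_k=(\hat\ee_k,\hat v_k)$ is $D_k(\hat z)=\hat\ee_{k+1}-\hat\ee_k-hG(\hat z_k,t_k)$. The sequence is \emph{admissible from $b$} if $|\hat z_k|\leq\rho/2$ and $\|D_k(\hat z)\|\leq h\eta$ for $k\geq b$.

\begin{lemma}
\label{lem:norms}
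If $\hat z$ is admissible from $b$, there are norms $\|\cdot\|\leq\Nm_k\leq C\|\cdot\|$, quadratic in class $\mathsf M$, with the following property. For every $k\geq b$ and every $y$, some $\zeta=(y,\nu)$ satisfies
\begin{align}
\label{onestep}
|\zeta|\leq\Nm_k(y),\qquad\Nm_{k+1}\big(y+hJ(\hat z_k,t_k)\zeta\big)\leq e^{-\alpha_1h}\Nm_k(y).
\end{align}
\end{lemma}
\begin{proof}
Interpolate the states linearly and hold the inputs, obtaining $\hat z(t)$. Then $|\hat z(t)-\hat z_k|\leq Ph$ on $[t_k,t_{k+1})$, so $(x_d,u_d)+\hat z$ solves the plant equation with a disturbance of norm at most $2\eta+Ph\leq3\eta$.

We first find an undisturbed trajectory $(x_d,u_d)+\bar z$ with
\begin{align}
\label{shadow}
|\bar z(t)-\hat z(t)|\leq9C\eta/\alpha=\varepsilon/(4LC).
\end{align}
Take an auxiliary mesh $s_i$ of spacing $\tau$. Working backward from the final time, we construct undisturbed trajectories $\bar z^i$ that start from $\hat\ee(s_i)$ at time $s_i$. On $[s_i,s_{i+1}]$, use the input $\hat v$. For small $\tau$, the state stays within $4\eta\tau$ of $\hat\ee$. Afterwards, add to the input of $\bar z^{i+1}$ the input that \eqref{classE} provides along $\bar z^{i+1}$ for the offset at $s_{i+1}$. By Gr\"onwall's inequality, the nonlinear response differs from the linear one by $O(\tau^2)$, uniformly in $i$. The time interval is fixed, so for small $\tau$,
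\[
|\bar z^i(t)-\bar z^{i+1}(t)|\leq8C\eta\tau e^{-\alpha(t-s_{i+1})},\qquad t\geq s_{i+1}.
\]
Summing gives $|\bar z^i-\hat z|\leq4\eta\tau+8C\eta\tau/(1-e^{-\alpha\tau})\leq9C\eta/\alpha<\rho/2$. Each $\bar z^i$ therefore lies in the tube, and the construction continues down to $t_b$. This proves \eqref{shadow}. The mesh plays no role in the controller.

Now linearize along $\bar z$. In class $\mathsf M$, let $\Nm_k$ be the norm given by $M$ on this trajectory at $t_k$. In class $\mathsf E$, let
\[
\Nm_k(y)=\min_{\nu(\cdot)}\ \sup_{t\geq t_k}e^{\alpha(t-t_k)}|(y(t),\nu(t))|,\qquad y(t_k)=y,
\]
where $t$ ranges up to the final time. The minimum is attained by weak-$*$ compactness. It is a norm by linearity, and it has the stated bounds by \eqref{classE}. In both classes, every $y$ admits an input with $|(y(t),\nu(t))|\leq\Nm_k(y)$ on $[t_k,t_{k+1}]$ and $\Nm_{k+1}(y(t_{k+1}))\leq e^{-\alpha h}\Nm_k(y)$.

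Let $\nu$ be the mean of this input over the step. By \eqref{shadow}, $\|J(\bar z(t),t)-J(\hat z_k,t_k)\|\leq\varepsilon/(4C)+Ph$. Also, $\|y(t)-y\|\leq Lh\Nm_k(y)$. Thus $y+hJ(\hat z_k,t_k)\zeta$ is within $h(\varepsilon/4+Ph)\Nm_k(y)$ of $y(t_{k+1})$ in the norm $\Nm_{k+1}$. Since $e^{-\alpha_1h}-e^{-\alpha h}\geq\varepsilon h/2$, we obtain \eqref{onestep}.
\end{proof}

\begin{lemma}
\label{lem:corr}
Suppose correction $j$ is created at step $b$ and $z^{j-1}$ is admissible from $b$. Then each of its programs is feasible and can be solved with a number of arithmetic operations polynomial in $\Lambda$, $n$, and $m$. Before truncation,
\begin{align}
\label{corrbound}
|\zeta^j_k|\leq C_1e^{-(\gamma+\varepsilon)(t_k-t_b)}\|y^j_b\|.
\end{align}
\end{lemma}
\begin{proof}
Use the norms of Lemma~\ref{lem:norms} along $z^{j-1}$. Iterating \eqref{onestep} gives a point that satisfies the constraints of \eqref{program} with $C$ in place of $2C$. Its terminal state has $\Nm_{i'}$-norm at most $e^{-\alpha_1(t_{i'}-t_i)}\Nm_i(y_i)$. Apply Lemma~\ref{lem:proj} to the set of feasible terminal states. Over a full block, the accepted solution satisfies
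\[
\Nm_{i'}(y_{i'})\leq(c_*+Ch)e^{-\alpha_1T}\Nm_i(y_i)\leq e^{-(\alpha_T-2\varepsilon)T}\Nm_i(y_i),
\]
where we used $Ch\leq\varepsilon T$. Note that $\alpha_T-2\varepsilon=\gamma+\varepsilon\leq\alpha_1$. The first and last partial blocks each cost a factor $2C$, and changing norms costs one factor $C$. This proves \eqref{corrbound}.

For the operation count, the case $y_i=0$ is trivial, so normalize $\|y_i\|=1$ and eliminate the states. At most $mN$ variables remain. The feasible set lies in a ball of radius $2C\kappa\sqrt N$. It contains a ball of radius $e^{-(L+\alpha)T}$ around the point constructed above, since input perturbations are amplified by at most $e^{LT}$. The objective lies in $[0,4C^2]$ on this set. The ellipsoid method finds a feasible point within $\delta$ of the optimal value in a number of iterations polynomial in the number of variables, the logarithm of the ratio of the radii, and $\ln(4C^2/\delta)$~\cite[Sec.~5.2]{btn}. Since $\|y-y^*\|^2\leq\|y\|^2-\|y^*\|^2$ for feasible terminal states, $\delta=h^2e^{-2\alpha T}$ suffices.
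\end{proof}

Define the discounted sum of gaps and the one-step prediction error by
\begin{align}
S_k=\sum_{i\leq k}e^{-\gamma(t_k-t_i)}\|g_i\|,\qquad w_k=\ee(t_{k+1})-\ee(t_k)-hG(z_k,t_k).
\end{align}

\begin{lemma}
\label{lem:sum}
If $S_i\leq10r$ for all $i\leq k$, then the controller is well defined through step $k$, and
\begin{align}
\label{recursion}
|z_k|\leq C_1S_k,\qquad S_{k+1}\leq e^{-\beta h}S_k+\max\{0,\|w_k\|-h\varepsilon_1|z_k|\}.
\end{align}
\end{lemma}
\begin{proof}
We show by induction on $j$ that, if correction $j$ is created at step $b\leq k$, then
\begin{align}
\label{planbound}
|z^j_i|\leq C_1S_b,\qquad\|D_i(z^j)\|\leq LC_1^2h^2S_b,\qquad i\geq b.
\end{align}
For $10LC_1^2rh\leq\eta$, this makes $z^j$ admissible from $b$. The plan $z^0=0$ is admissible. By the induction hypothesis, \eqref{corrbound} holds for corrections $1,\dots,j$. The norms of the seeds created at any step sum to the norm of its gap, so the first bound in \eqref{planbound} follows.

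Consider one of these corrections, $\zeta$, created at step $b'\leq b$. At step $i$, adding it to the preceding plan changes the defect by a Taylor remainder of norm at most $hL|\zeta_i|^2/2$. At $i=b'+\ell-1$, the defect also changes by the discarded state $y_{b'+\ell}$. By \eqref{corrbound}, $\|y_{b'}\|\leq h$, and $e^{-\varepsilon\ell h}\leq h^2$, the total change is at most
\[
(LC_1^2/2+C_1)h^2e^{-\gamma(t_i-t_{b'})}\|y_{b'}\|\leq LC_1^2h^2e^{-\gamma(t_i-t_{b'})}\|y_{b'}\|.
\]
Summing over the corrections proves \eqref{planbound}.

For the last plan at step $k$, the same sums give $|z_k|\leq C_1S_k$ and a defect $\|D_k\|\leq LC_1^2h^2S_k$. Since $g_{k+1}=w_k-D_k$, we have $S_{k+1}\leq(e^{-\gamma h}+LC_1^2h^2)S_k+\|w_k\|$. Now use $\varepsilon_1|z_k|\leq\varepsilon S_k/4$, $LC_1^2h\leq\varepsilon/4$, and $e^{-\beta h}-e^{-\gamma h}\geq\varepsilon h/2$.
\end{proof}

\begin{theorem}
\label{thm:upper}
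Let $0<\beta<\alpha_T$ and $r\geq1$, and let Assumption~\ref{asm} hold with $\rho=80C^3r$. If $\|\ee(0)\|+\bar d/\beta\leq r$, the controller above ensures
\begin{align}
\label{iss}
|z(t)|\leq36C^3\Big(e^{-\beta t}\|\ee(0)\|+\int_0^te^{-\beta(t-s)}\|d(s)\|\,ds\Big),\qquad t\geq0.
\end{align}
Its sampling rate and its number of Jacobian evaluations per sample are bounded by a polynomial in $\Lambda$, independently of $n$ and $m$. Its number of arithmetic operations per sample is polynomial in $\Lambda$, $n$, and $m$.
\end{theorem}
\begin{proof}
Let $E(t)\leq r$ denote the parenthesis in \eqref{iss}, and let $d_k=\int_{t_k}^{t_{k+1}}\|d\|$. While the plant stays in the tube, $\Delta(t)=\max_{t_k\leq s\leq t}\|\ee(s)-\ee(t_k)\|$ satisfies $\Delta\leq Lh(|z_k|+\Delta)+\int_{t_k}^t\|d\|$ during step $k$. Therefore
\begin{align}
\label{intersample}
|z(t)|\leq2|z_k|+2\int_{t_k}^t\|d\|,\qquad\|w_k\|\leq Lh\Delta(t_{k+1})+Lh^2|z_k|+d_k\leq3L^2h^2|z_k|+2d_k.
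\end{align}
For $3L^2h\leq\varepsilon_1$, Lemma~\ref{lem:sum} gives $S_{k+1}\leq e^{-\beta h}S_k+2d_k$. We have $S_0=E(0)$, $E(t_{k+1})\geq e^{-\beta h}(E(t_k)+d_k)$, and $e^{\beta h}\leq3/2$. Induction gives $S_k\leq3E(t_k)\leq3r$, and then \eqref{intersample} gives $|z(t)|\leq9C_1E(t)<\rho$. Thus the tube is never left, Lemma~\ref{lem:sum} applies at every step, and \eqref{iss} holds.

At most $\ell(1+3r/h)$ corrections are unexpired at any step. Each needs at most one program and $N$ Jacobians at that step, and Lemma~\ref{lem:corr} completes the count.
\end{proof}

\begin{remark}
\label{rem:sensor}
Lemma~\ref{lem:sum} holds for any sequence of measured samples. Sensor errors of norm $\varsigma$ add at most $4\varsigma$ to the bound on $\|w_k\|$ in \eqref{intersample}, so they act as a further disturbance of size $P\varsigma$.
\end{remark}

\section{Limits of Learning-Based Control}
\label{sec:lower}
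This section shows that \eqref{law} cannot be improved. Fix one of the two classes, $C>1$, $\alpha>0$, $T\geq0$, and a rate $\beta\geq0$ with $\beta>\alpha_T$, where $\alpha_0=-\infty$. For $T<T^*$, we may take $\beta=0$. Set $d=0$. A run \emph{succeeds with overshoot} $\Gamma\geq3$ if
\begin{align}
\label{success}
|z(t)|\leq\Gamma e^{-\beta t}\|\ee(0)\|\qquad\text{for }0\leq t\leq c_0\ln\Gamma,
\end{align}
with $c_0$ defined below. In this section, constants may depend on the class and on $C,\alpha,T,\beta$, but not on the dimension or on $\Gamma$.

In the plants we construct, an actuator is switched off for a time $T$, after which the target triggers a hidden linear map. The right control action before the switch depends on this map. The model determines the map, but it can be read only with a key that the preview reveals too late.

\subsection{Construction of the Plants}
Choose $\alpha'>\alpha$, $\tau>0$, and $1<c'<c_*$ such that
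\begin{align}
\beta'=\alpha'-(\ln c')/T'<\beta,\qquad T'=T+3\tau.
\end{align}
Let $c_0=T'+1/(\beta-\beta')$ and $T_i=iT'$. Let $R$ be the least integer with $e^{(\beta-\beta')T_R}>\Gamma$, so that $T_R\leq c_0\ln\Gamma$.

\subsubsection{Hidden Linear Maps}
Let $y=(p,q)\in\R^{n_0}\times\R^{n_0}$. For each orthogonal matrix $U$, we define a linear map $\Omega_U$. In class $\mathsf E$, put
\begin{align}
\mu=\sqrt{\frac{C-1}{C+1}},\qquad\pi_U(y)=\cE p-\frac{\sqrt{C^2-1}}{2}U^\top q,\qquad\Omega_Uy=(\pi_U(y),\mu U\pi_U(y))-y.
\end{align}
Direct calculation gives $\pi_U(\xi,\mu U\xi)=\xi$ and $\sqrt{1+\mu^2}\,\|\pi_U\|=C$. In particular, $\Omega_U+I$ is a projection.

In class $\mathsf M$, put $\mu=(C^2-1)/(C^2+1)$, so that $1+\cM^2\mu^2=\cM^2$. In the coordinates $p$ and $\tilde q=\cM(U^\top q-\mu p)$, let $\Omega_U$ be the generator of rotations $(p,\tilde q)\mapsto(-\tilde q,p)$.

In both classes, the first component of $e^{\phi\Omega_U}y$ is $a(\phi)p+b(\phi)U^\top q$ for bounded scalar functions $a$ and $b$. In class $\mathsf E$, $a(\phi)=e^{-\phi}+(1-e^{-\phi})\cE$. In class $\mathsf M$, $a(\phi)=\cos\phi+\cM\mu\sin\phi$. Thus $\sup_{\phi>0}a(\phi)=c_*$, and we fix $\phi^*>0$ with $a(\phi^*)>c'$.

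\subsubsection{Sites and Locks}
There is an absolute constant $c_1\in(0,1)$ such that binary strings of any length $l$ have a code of length $n_1=O(l)$ with polynomial-time encoding and polynomial-time correction of $c_1n_1$ errors~\cite{justesen}. Write the codewords with entries $\pm(c_1n_1)^{-1/2}$, call them \emph{sites}, and identify each string with its site. All sites have norm $c_1^{-1/2}$ and are more than $2$ apart. Hence the segment from the origin to a site stays at distance at least $1$ from the other sites. A point within distance $1$ of a site has at most $c_1n_1$ wrong signs, so the decoder finds that site.

A \emph{lock} $\mathsf U$ assigns to each pair of strings $(\mathsf a,\mathsf k)$ an orthogonal matrix or the symbol $\bot$. We require that, for each \emph{address} $\mathsf a$, all values other than $\bot$ equal one matrix $U_{\mathsf a}$. A string $\mathsf k$ giving this value is a \emph{key} for $\mathsf a$. If there is no key, let $U_{\mathsf a}=I$. Set $\Omega_\bot=0$.

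Fix a smooth $\psi_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. For $s_1\in\R^{n_1}$, let $[s_1]$ be a nearest site and let $\psi(s_1)=\psi_0(\|s_1-[s_1]\|)$.

\subsubsection{Dynamics and Targets}
The state is $x=(y,s)$ with $s=(s_1,s_2)\in\R^{2n_1}$, and the input is $u=(u_0,u_1)$. The plant is
\begin{align}
\label{hard}
\dot y&=-\alpha'y+\big(0,\ u_0-\psi(s_1)\sigma(u_0)\big)+\lambda\psi(s_1)\psi(s_2)\,\Omega_{\mathsf U([s_1],[s_2])}\,\sigma(y),\qquad
\dot s=-\alpha's+\bar u\,\sigma(u_1/\bar u).
\end{align}
Here $\sigma(y)=\varphi(\|y\|)y$, where $\varphi$ is smooth, compactly supported, takes values in $[0,1]$, and equals $1$ on some interval $[0,\iota]$. We can make $\sup\|\sigma\|$ and $\sup_t|t\varphi'(t)|$ as small as we wish, by letting $\varphi$ have small support and vary slowly in $\ln t$. The plant is control-affine where $\|u_0\|\leq\iota$ and $\|u_1\|\leq\bar u\iota$.

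A target is specified by addresses $\mathsf a_i$ with keys $\mathsf k_i$, and we write $U_i=U_{\mathsf a_i}$. It has $y_d=0$ and $u_{0,d}=0$. During \emph{round} $i$, which is the interval $[T_i,T_{i+1}]$, its component $s_d$ moves with fixed smooth time profiles as follows.
\begin{enumerate}
\item For a time $T$, it rests at $(\mathsf a_i,0)$.
\item For a time $2\tau$, $s_2$ moves radially to $\mathsf k_i$, pauses, and returns to $0$.
\item For a time $\tau$, $s_1$ moves radially to $0$ and then to $\mathsf a_{i+1}$.
\end{enumerate}
It rests after $T_R$. Choose $\lambda$ so that $\lambda\int\psi(s_{2,d})\,dt=\phi^*$ over each round. After fixing $\varphi$ as in the next proof, choose $\bar u$ so large that $u_{1,d}=\dot s_d+\alpha's_d$ has norm at most $\bar u\iota/2$. The target then solves \eqref{hard}.

\begin{lemma}
\label{lem:member}
For a suitable $\varphi$, there are constants $\kappa$ and $L$ such that, for every lock and every such target, \eqref{hard} satisfies Assumption~\ref{asm} in the chosen class with $\rho=\infty$.
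\end{lemma}
\begin{proof}
The plant is smooth, because the lock value is locally constant on the support of $\psi(s_1)\psi(s_2)$. Its first and second derivatives and the velocity of $(x_d,u_d)$ are bounded by constants. It remains to verify Definition~\ref{def:class}.

Let $V(s_1)=\psi_0(\|s_1-[s_1]\|/2)U_{[s_1]}$. On the support of $V$, the velocity $\dot s_1$ is bounded for all inputs, so $\|\dot V\|\leq\kappa$ for a constant $\kappa\geq1$. Where $\psi(s_1)>0$, we have $V=U_{[s_1]}$ and $\dot V=0$. We use variations with $\delta u_1=0$, and with $\delta u_0=0$ wherever $\dot V=0$. Along any trajectory, they obey
\[
\delta\dot y=-\alpha'\delta y+(0,\delta u_0)+\omega\,\Omega_U\delta y+f,\qquad\delta\dot s=-\alpha'\delta s.
\]
Here $U=U_{[s_1]}$ and $\omega\geq0$, and $\omega>0$ implies $V=U$ and $\dot V=0$. The term $f$ collects the derivatives of $\psi$ and $\varphi$. Its norm is at most a constant times $(\sup\|\sigma\|+\sup|t\varphi'|)\|\delta x\|$, so we can arrange $C\|f\|\leq(\alpha'-\alpha)\|\delta x\|$.

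In class $\mathsf E$, let $\dot\xi=-\alpha'\xi+\omega\pi_U(\varrho)$ with $\xi$ initially zero, where $\varrho=\delta y-(\xi,\mu V\xi)$. Apply $\delta u_0=\mu\dot V\xi$. Then $\dot\varrho=-(\alpha'+\omega)\varrho+f$. Put
\[
W=\sqrt{1+\mu^2}\,\|\xi\|+C\|\varrho\|.
\]
We have $W\geq\|\delta y\|$, and initially $W=C\|\delta y\|$. The identity $\sqrt{1+\mu^2}\,\|\pi_U\|=C$ gives $\dot W\leq-\alpha'W+C\|f\|$ almost everywhere.

In class $\mathsf M$, apply $\delta u_0=\mu\dot V\delta p$ and put
\[
W^2=(C/\cM)\big(\|\delta p\|^2+\cM^2\|\delta q-\mu V\delta p\|^2\big).
\]
Since $V$ is an orthogonal matrix times a scalar in $[0,1]$, this form splits orthogonally into $2\times2$ blocks. Each has determinant $C^2$ and trace at most $(C/\cM)(1+\cM^2\mu^2+\cM^2)=C^2+1$. Hence $\|\delta y\|\leq W\leq C\|\delta y\|$. The feedback cancels the term containing $\dot V$, and the flow of $\Omega_U$ preserves $W$ when $V=U$. Again $\dot W\leq-\alpha'W+C\|f\|$.

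In both classes, $(W^2+\|\delta s\|^2)^{1/2}$ therefore decays at rate $\alpha$. In class $\mathsf E$, this and $\|\delta u_0\|\leq\kappa W$ give \eqref{classE}. In class $\mathsf M$, this norm and the feedback satisfy \eqref{classM}.
\end{proof}

\begin{lemma}
\label{lem:growth}
There are constants $\epsilon_0,\iota_0\in(0,1)$ such that, if $|z|\leq\iota_0$ throughout round $i$, then
\begin{align}
\label{round}
p(T_{i+1})=e^{-\alpha'T'}\big(a(\phi)p(T_i)+b(\phi)U_i^\top q(T_i)\big),\qquad a(\phi)\sqrt{1-\epsilon_0^2}\geq c'+\epsilon_0,
\end{align}
for some $\phi$. Moreover, if $\ee(0)$ lies in the $p$-coordinates and has norm $\iota_0/\Gamma$, then every successful run has an index $i<R$ with $|\cos(p(T_i),U_i^\top q(T_i))|>\epsilon_0$.
\end{lemma}
\begin{proof}
Take $\iota_0\leq\min\{1/8,\iota/\kappa\}$. Then $\sigma(y)=y$ and $\sigma(u_0)=u_0$. In the first two phases, $\psi(s_1)=1$, so $u_0$ has no effect and $\dot y=(-\alpha'I+\lambda\psi(s_2)\Omega_{U_i})y$. In the third phase, $\psi(s_2)=0$, so $\dot p=-\alpha'p$. This gives the identity in \eqref{round} with $\phi=\lambda\int\psi(s_2)\,dt=\phi^*+O(\iota_0)$. The inequality holds for small $\epsilon_0$ and $\iota_0$, since $a(\phi^*)>c'$.

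For any vectors $p,w$ and scalars $a\geq0$ and $b$,
\begin{align}
\label{sine}
\|ap+bw\|\geq a\|p\|\sqrt{1-\cos^2(p,w)}.
\end{align}
A successful run has $|z|\leq\iota_0$ up to $T_R$. If all $R$ cosines were at most $\epsilon_0$ in modulus, then $\|p(T_R)\|\geq e^{-\beta'T_R}\|\ee(0)\|>\Gamma e^{-\beta T_R}\|\ee(0)\|$, contradicting \eqref{success}.
\end{proof}

\subsection{Controllers Built from Model Evaluations}
A \emph{query} returns $F$ and all its derivatives at a chosen point. Queries may be made offline or online and may be adaptive. They are the controller's only access to the particular plant, apart from its observations of the state and target. All other computation is free.

\begin{theorem}
\label{thm:query}
There are constants $\kappa,L,c_2>0$ such that the following holds for infinitely many $n$ and every $\Gamma\geq3$. Consider a randomized controller with preview $T$ that makes at most $Q$ queries up to time $c_0\ln\Gamma$. There are a smooth time-invariant plant of dimension $n$ and a bounded target, satisfying Assumption~\ref{asm} with $\rho=\infty$, and an initial error of norm at most $1$, for which \eqref{success} has probability at most
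\begin{align}
c_2^{-1}(Q+1)e^{-c_2n}\ln\Gamma.
\end{align}
\end{theorem}
\begin{proof}
Use strings of length $n_0$, so that $n=2n_0+2n_1=O(n_0)$. We may assume $R<2^{n_0}$, since otherwise the bound is trivial for small $c_2$. Give each address one uniformly random key and a Haar-distributed matrix, all independently. Use fixed distinct addresses $\mathsf a_0,\dots,\mathsf a_R$ and a fixed initial error as in Lemma~\ref{lem:growth}.

For $i<R$, consider a comparison run up to $T_i$, with the same target and controller randomness, in which $\mathsf U(\mathsf a_i,\cdot)$ is replaced by $\bot$. The target on $[0,T_i+T]$ does not involve $\mathsf k_i$, so this run is independent of $(\mathsf k_i,U_i)$. Each query involves at most one value of the lock. Let $\mathcal B_i$ be the event that the comparison run queries $(\mathsf a_i,\mathsf k_i)$ or has $|\cos(p(T_i),U_i^\top q(T_i))|>\epsilon_0$. The spherical cap bound~\cite[Lemma~2.2]{ball} gives
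\[
\Pr(\mathcal B_i)\leq Q2^{-n_0}+2e^{-n_0\epsilon_0^2/2}.
\]
If the true run succeeds, its state does not enter the support of the removed term before $T_i$. Outside $\mathcal B_i$, it therefore agrees with the comparison run up to $T_i$. By Lemma~\ref{lem:growth}, success implies that some $\mathcal B_i$ occurs. Sum over the $R=O(\ln\Gamma)$ rounds, and choose a lock for which the success probability is at most its average.
\end{proof}

\subsection{Neural Controllers with a Known Model}
Theorem~\ref{thm:query} leaves open the possibility of compressing the ideal controller into a small network by unlimited training. We now exclude it. A \emph{digital controller} is a randomized Boolean circuit with memory. At fixed sampling times, it reads a measurement of $\ee$ and the strings of the target revealed by the preview, and outputs a value of $v$ to be held. It has \emph{polynomial size} if the circuit and the sampling rate are polynomial in $n$. It may depend on the plant in any way. This includes feedforward and recurrent networks of polynomial size, evaluated in finite precision.

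\begin{theorem}
\label{thm:circuit}
Suppose that a one-way permutation secure against polynomial-size circuits exists. Then there is a single sequence of plants \eqref{hard}, of dimensions $n\to\infty$, with the following properties.
\begin{enumerate}
\item Polynomial-size circuits evaluate the plants on bounded sets to any inverse-polynomial accuracy.
\item Fix polynomial-size digital controllers with preview $T$, a polynomial $\Gamma(n)\geq3$, and an inverse-polynomial sensor accuracy. There are targets, initial errors of norm at most $1$, and causal sensor errors within this accuracy, for which the probability of \eqref{success} tends to zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $n_0$ be a power of two. Let a message $\mathsf m$ encode $n_0$ signs and a cyclic shift, and let $U(\mathsf m)$ be the resulting signed permutation matrix. For uniform $\mathsf m$ and unit vectors $p,q$, we have $\mathbb E(p^\top U(\mathsf m)^\top q)^2=n_0^{-1}\sum_{i,j}p_i^2q_{i+j}^2=1/n_0$. Thus, for any fixed $p,q$,
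\begin{align}
\label{cheb}
\Pr\big(|\cos(p,U(\mathsf m)^\top q)|>\epsilon_0\big)\leq1/(n_0\epsilon_0^2).
\end{align}

The hypothesis provides a polynomial-time commitment $\mathrm{Com}(\mathsf m;\mathsf r)$, on strings of length polynomial in $n_0$, with two properties~\cite[Sec.~4.4.1]{goldreich}. It is \emph{binding}: its value determines $\mathsf m$. It is \emph{hiding}: for independent uniform $\mathsf m,\mathsf m',\mathsf r$, polynomial-size circuits distinguish $(\mathrm{Com}(\mathsf m;\mathsf r),\mathsf m)$ from $(\mathrm{Com}(\mathsf m';\mathsf r),\mathsf m)$ with advantage smaller than every inverse polynomial. After padding strings to a common length, define
\[
\mathsf U(\mathsf a,(\mathsf m,\mathsf r))=\begin{cases}U(\mathsf m)&\text{if }\mathrm{Com}(\mathsf m;\mathsf r)=\mathsf a,\\ \bot&\text{otherwise.}\end{cases}
\]
Binding makes this a lock. Evaluating \eqref{hard} takes two decodings, one commitment, and some fixed smooth scalar functions, which can be tabulated. This proves the first claim.

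Draw independent uniform keys $\mathsf k_i=(\mathsf m_i,\mathsf r_i)$, put $\mathsf a_i=\mathrm{Com}(\mathsf m_i;\mathsf r_i)$, and use the initial error of Lemma~\ref{lem:growth}. Let the sensor report a rounded Euler simulation of the plant, driven by the controller's outputs. If $\|v\|$ ever exceeds $\kappa\iota_0$, the run has failed; we then stop the simulation and let the sensor round the true error. The Lipschitz constant is $L$ and the horizon is $O(\ln n)$, so polynomially many steps achieve any prescribed inverse-polynomial accuracy $\varsigma$.

Consequently, a polynomial-size randomized circuit computes $\varsigma$-approximations $\hat p_i,\hat q_i$ of $p(T_i),q(T_i)$ from $\mathsf a_i$ and the earlier keys alone. It outputs zeros if the simulation has stopped. By hiding and \eqref{cheb}, the event $|\cos(\hat p_i,U_i^\top\hat q_i)|>\epsilon_0$ has probability $O(1/n_0)$. Otherwise, sampling the earlier keys, running the circuit, and testing this event would distinguish the two distributions. The bound is uniform in $i$, since the worst index can be built into the circuit. As $R=O(\ln n_0)$, none of these events occurs with probability $1-o(1)$.

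In that case, \eqref{round} and \eqref{sine} show that a successful run has
\[
\|p(T_{i+1})\|\geq e^{-\alpha'T'}\big((c'+\epsilon_0)\|p(T_i)\|-O(\varsigma)\big).
\]
The numbers $e^{-\beta'T_i}\iota_0/\Gamma$, $i\leq R$, are bounded below by an inverse polynomial. For a sufficiently small inverse-polynomial $\varsigma$, induction gives $\|p(T_i)\|\geq e^{-\beta'T_i}\|\ee(0)\|$. At $i=R$, this contradicts \eqref{success}. Averaging over the keys yields a fixed target.
\end{proof}

\begin{remark}
In class $\mathsf M$, the ideal controller of~\cite{ccm} attains the rate $\alpha$ on these plants without preview, so the obstruction is computational. Nor is it caused by the sensor errors: for $0<\beta<\alpha_T$, Remark~\ref{rem:sensor} shows that small inverse-polynomial errors are harmless over logarithmic horizons. Theorem~\ref{thm:circuit} does not contradict~\cite{ancm}, whose guarantees presuppose an accurate network.
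\end{remark}

\section{Applications to Adaptive and Online Control}
\subsection{Unmatched Parametric Uncertainty}
As in~\cite{ancm}, a multiplicatively-separable plant can be reparameterized as $F_\theta=F_0+Y(x,u,t)\theta$, and the target solves the true plant. Let $\theta$ lie in a known ball or box $\Theta\subset\R^{n_\theta}$ of diameter $D$. The parameters may enter the input matrix, and no matching or excitation condition is imposed.

\begin{theorem}
\label{thm:adaptive}
Suppose every $F_\vartheta$, $\vartheta\in\Theta$, satisfies Assumption~\ref{asm} with $\rho=\infty$, with the same class and constants. Suppose also that $t\mapsto F_\vartheta(x_d,u_d,t)$ is $L$-Lipschitz, that $\|Y(x_d,u_d,t)\|\leq L$, and that $\tilde Y=Y(x,u,t)-Y(x_d,u_d,t)$ satisfies $\|\tilde Y\|\leq L|z|$. Let $\bar d$ be a known disturbance bound, $0<\beta<\alpha_T$, and $r\geq1$. Then an adaptive controller with preview $T$ ensures
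\begin{align}
\label{adaptivebound}
|z(t)|\leq\Gamma\big(e^{-\beta t}\|\ee(0)\|+\bar d/\beta\big)
\end{align}
whenever $\|\ee(0)\|+\bar d/\beta\leq r$. The constant $\Gamma$, the sampling rate, and the bound on the number of model evaluations per sample are independent of $n$, $m$, and $n_\theta$. The arithmetic cost per sample is polynomial in these dimensions.
\end{theorem}
\begin{proof}
Let $H=\max\{8L/\eta,4L/\varepsilon_1\}$, $\bar\jmath=\lfloor H^2D^2/8\rfloor$, and $\Gamma=(50C_1)^{\bar\jmath+1}$. These numbers do not depend on $r$ or $h$. Run the controller of Sec.~\ref{sec:upper} with radius $\Gamma r$ for a model $F_{\hat\theta}$, $\hat\theta\in\Theta$, taking $Lh\leq\eta/8$ and $12L^2h\leq\varepsilon_1$.

We test $\hat\theta$ against triples $(o,\Psi,\delta)$ that satisfy $\|o-\Psi\theta\|\leq\delta$ and $\|\Psi\|\leq H\delta$. Before each block, and for each step $k$ in it, we use the previewed triple
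\[
o=\frac{x_d(t_{k+1})-x_d(t_k)}{h}-F_0(x_d,u_d,t_k),\qquad\Psi=Y(x_d,u_d,t_k),\qquad\delta=\eta/8.
\]
After each step $k$, we use the measured triple
\[
o=\frac{\ee(t_{k+1})-\ee(t_k)}{h}-G_0(z_k,t_k),\qquad\Psi=\tilde Y(t_k),\qquad\delta=\varepsilon_1|z_k|/4+2\bar d,
\]
where $G_0$ is formed from $F_0$. The first triple qualifies because $\dot x_d$ is $L$-Lipschitz. The second qualifies by \eqref{intersample} for the true plant.

A test \emph{fails} if $\|o-\Psi\hat\theta\|>4\delta$. We then replace $\hat\theta$ by the projection onto $\Theta$ of $\hat\theta+(H\delta)^{-2}\Psi^\top(o-\Psi\hat\theta)$. We also discard all corrections and restart at the current sample with a new block and its tests. Expanding the square shows that $\|\theta-\hat\theta\|^2$ decreases by at least
\[
(H\delta)^{-2}\big(\|\Psi(\theta-\hat\theta)\|^2-\|o-\Psi\theta\|^2\big)\geq8/H^2.
\]
Hence there are at most $\bar\jmath$ failures in total.

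Passing the previewed tests gives \eqref{targetdefect} for $F_{\hat\theta}$ on the block, since $\eta/2+2Lh\leq\eta$. Passing a measured test gives $\|w_k\|\leq h\varepsilon_1|z_k|+8h\bar d$ for this model. After a start at time $s$, Lemma~\ref{lem:sum} therefore gives $S_k\leq e^{-\beta(t_k-s)}\|\ee(s)\|+12\bar d/\beta$ until the next failure. By \eqref{intersample},
\[
|z(t)|\leq25C_1\big(e^{-\beta(t-s)}\|\ee(s)\|+\bar d/\beta\big)
\]
up to the next restart, including during a step whose measured test fails. Chaining at most $\bar\jmath+1$ such intervals proves \eqref{adaptivebound}. It also gives $S_k\leq\Gamma r+12r\leq10\Gamma r$, so by induction Lemma~\ref{lem:sum} applies throughout. The operation counts follow as in Theorem~\ref{thm:upper}.
\end{proof}

\begin{remark}
In contrast to~\cite[Theorem~4]{ancm}, no condition involves $\dot{\hat\theta}$, the regressor may be unbounded away from the target, and the error tends to zero exponentially when $\bar d=0$. On the other hand, preview is required, and $\Gamma$ and the cost are exponential in $H^2D^2$.
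\end{remark}

\subsection{Linear Time-Varying Systems with Predictions}
When the model itself is revealed online, \eqref{law} holds without any restriction on computation.

\begin{corollary}
Consider plants $\dot x=A(t)x+B(t)u$ of class $\mathsf E$ or $\mathsf M$, with bounded Lipschitz coefficients that are revealed $T$ time units ahead. Every rate $0<\beta<\alpha_T$ is attainable. For every $\beta\geq0$ with $\beta>\alpha_T$, there are a random plant in the class, for some $\kappa$, and an initial state such that every controller has $\limsup_{t\to\infty}t^{-1}\ln\|x(t)\|>-\beta$ almost surely.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:upper} with the zero target, since the controller evaluates $J$ only within its preview. For the second, let the addresses alternate between two sites forever, and draw a new Haar matrix $U_i$ for each round. During round $i$, use the plant
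\[
\dot y=\big(-\alpha'I+\lambda\psi(s_{2,d})\Omega_{U_i}\big)y+\big(0,(1-\psi(s_{1,d}))u_0\big).
\]
The proof of Lemma~\ref{lem:member} applies with $f=0$ and with $V$ formed from $U_i$ during the $i$th visit to a site. The identity in \eqref{round} holds with $\phi=\phi^*$ for all inputs.

Take $p(0)\neq0$. The matrix $U_i$ is independent of everything revealed up to $T_i$. The cosines in \eqref{sine} are therefore independent copies of a coordinate $X$ of a uniform unit vector, where a fixed unit vector is used in place of $q(T_i)$ if it vanishes. The variable $1-X^2$ has the law $\mathrm{Beta}((n_0-1)/2,1/2)$, so $\mathbb E\ln(1-X^2)\to0$ as $n_0\to\infty$. For a large fixed $n_0$, the strong law of large numbers and $a(\phi^*)>c'$ give $\liminf_iT_i^{-1}\ln\|p(T_i)\|\geq-\beta'>-\beta$.
\end{proof}

\subsection{Remarks on Scope and Implementation}
Formula \eqref{law} gives a requirement on the planner: retaining a fraction $1-\delta$ of the ideal rate calls for a preview of $T^*/\delta$. For $\alpha=1$ and $C=2$, the critical preview is about $0.405$ in class $\mathsf E$ and $0.223$ in class $\mathsf M$. The familiar condition $Ce^{-\alpha T}<1$ asks for $0.693$.

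The lower bounds concern the worst case over each class, with $\kappa$ and $L$ depending on $\beta$ but not on the dimension. Particular plants may need no preview. We do not settle the boundary rate $\beta=\alpha_T$. The upper bounds count real arithmetic operations and neglect computational delay. Their polynomial degrees have not been optimized, and the controllers have not been tested numerically.

\section{Conclusion}
We have determined how much of the rate certified by contraction theory a tractable controller can guarantee. The loss is exactly $T^{-1}\ln((C+1)/2)$ for exponentially stabilizable linearizations, and $T^{-1}\ln((C+C^{-1})/2)$ when a Riemannian metric exists. Convex programs on linearizations attain every smaller positive rate, also with unknown parameters. Faster rates require exponentially many model evaluations and, if one-way permutations exist, controllers of superpolynomial size. A general guarantee for learning-based tracking must therefore use enough preview of the target, or structure of the plant beyond the existence of a contraction metric.

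\end{document}
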